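# Near-Optimality of Separated Strategies in Linear Gaussian Delayed Sharing Information Structures

Claude

*Autonomous unpublished manuscript*

## Abstract

Witsenhausen asserted that, under $n$-step delayed sharing, the shared data can be replaced by the belief on the state $n$ steps ago. The assertion is false for $n\ge2$, and the standard counterexample is linear Gaussian. We ask whether it holds up to an arbitrarily small loss. We study finite-horizon linear Gaussian systems with unconstrained real actions and continuous costs of quadratic growth. If every observation post belongs to a controller that can move the state, the loss can be made arbitrarily small, for every delay and every number of controllers. A post that only observes can make this impossible. For nondegenerate plants we give a rank condition on the input matrices and Kalman gains that is necessary and sufficient for the loss to vanish for all costs. An example shows that the optimum need not be attained, and determines the order of the loss when the belief is rounded.

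## 1 Introduction

### 1.1 Motivation

In a system with $n$-step delayed sharing, observations and actions become common knowledge $n$ steps after they are generated. Witsenhausen [1] asserted that the growing record of common data can be replaced by the conditional law of the state $n$ steps ago. We call strategies of this form *separated*. Varaiya and Walrand [2] confirmed the assertion for $n=1$ and refuted it with a linear Gaussian example for $n=2$.

Nayyar, Mahajan and Teneketzis [3] identified what is missing. For finite systems, they showed that the belief becomes sufficient when it is supplemented with partially evaluated versions of the last $n-1$ control laws. Later work also enlarges the statistic. Mahajan and Nayyar [4] do so for the best linear strategy, and Charalambous, Guvercin and Djouadi [5] do so for person-by-person optimality.

The analysis in [3] also shows that the belief is updated from the shared observations *and actions*, by a rule that does not involve the strategy. The controllers therefore have some influence on the statistic that they will receive $n$ steps later. This raises a question that, to our knowledge, has not been asked:

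*Can the controllers place the missing information inside Witsenhausen's statistic, at negligible cost?*

We answer this question for linear Gaussian systems.

Hiding data in the low-order digits of an action is an old idea. Bismut [6] and Sandell and Athans [7] used it in problems where the other controllers see the action itself. A separated controller does not see the actions of the others. It sees a Kalman estimate, in which their actions have been added to each other and to their noisy measurements. No single controller can cancel this noise, but each can cancel its own part modulo a common lattice. We borrow that device from the dirty multiple-access channel of Philosof, Zamir, Erez and Khisti [8]. What is new here is its consequence for separation, the exact description of the plants in which it works, and the proof that in the other plants no separated strategy does the job.

### 1.2 Notation

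We write $Y_{a:b}$ for $(Y_a,\dots,Y_b)$. Superscripts index stations, and an omitted superscript means all stations. Variables with a time index outside the horizon are absent. The image of a matrix $B$ is $\operatorname{im}B$, and $|\cdot|$ is the Euclidean norm. Vectors of dimension zero are allowed as observations.

### 1.3 Model

There are $K$ controllers, numbered $1,\dots,K$, each with its own observation post. There may also be a *passive post*, numbered $0$, which observes and shares but has no action. Several passive posts can be merged into one. For $t=1,\dots,T$,
$$
X_t=A_tX_{t-1}+\sum_{k=1}^K B^k_tU^k_t+V_t,\qquad Y^k_t=C^k_tX_{t-1}+W^k_t\quad(k=0,\dots,K).
$$
The state lies in $\mathbb R^d$. Each action $U^k_t$ is an unconstrained real vector of dimension at least one. The primitive variables $X_0$, $V_t$, $W^k_t$ are independent, centered and Gaussian, and $W^k_t$ has covariance $R^k_t$.

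The delay is $n\ge2$. As in [3], controller $k$ knows at time $t$
$$
\Delta_t=(Y_{1:t-n},U_{1:t-n})\qquad\text{and}\qquad \Lambda^k_t=(Y^k_{t-n+1:t},U^k_{t-n+1:t-1}).
$$
A *strategy* is a family of Borel laws $U^k_t=g^k_t(\Lambda^k_t,\Delta_t)$ under which the actions are square integrable. By induction on $t$, the action $U^k_t$ is a function of the observations
$$
I^k_t=(Y_{1:t-n},Y^k_{t-n+1:t}).
$$
We may therefore also describe a strategy by functions of $I^k_t$.

The performance of a strategy is $J(g)=\mathbb E\sum_{t=1}^Tc_t(X_t,U_t)$. Each $c_t$ is continuous, nonnegative and of at most quadratic growth. Let $J^*$ be the infimum of $J$ over all strategies.

Under every strategy, the law of $X_t$ given $(Y_{1:t},U_{1:t})$ is Gaussian with a deterministic covariance. Its mean obeys the Kalman recursion
$$
\hat X_t=F_t\hat X_{t-1}+\sum_{k=0}^KL^k_tY^k_t+\sum_{k=1}^KB^k_tU^k_t, \tag{1}
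$$
with $\hat X_t=0$ for $t\le0$. The matrices $F_t$ and $L^k_t$ depend neither on the strategy nor on the input matrices $B^k_t$. Witsenhausen's statistic $\mathbb P(X_{t-n}\in\cdot\mid\Delta_t)$ is thus equivalent to $\hat X_{t-n}$, and a strategy is *separated* if
$$
U^k_t=g^k_t(\Lambda^k_t,\hat X_{t-n}).
$$
Let $J^{\rm sep}$ be the infimum of $J$ over separated strategies.

**Problem 1.** Determine the plants for which $J^{\rm sep}=J^*$ for every cost.

We say that separated strategies are *dense* if the states and actions of every strategy are $L^2$ limits of those of separated strategies driven by the same primitive variables. Density implies $J^{\rm sep}=J^*$ for every cost, since the costs are continuous with quadratic growth.

### 1.4 The results

The first result places no condition on $A_t$, $C^k_t$ or the covariances.

**Theorem 1 (First result).** *Suppose there is no passive post and $B^k_t\ne0$ for all $k$ and all $t\le T-n$. Then separated strategies are dense. In particular, $J^{\rm sep}=J^*$ for every cost.*

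The noise of a passive post cannot be cancelled, so it hides any small action that enters (1) in the same directions. A controller hidden in this way cannot cancel its own noise either, and it may then hide another controller. The next definition records this cascade.

**Definition 1.** A *chain at time $s$* is a sequence $(j_1,\dots,j_m)$ of distinct controllers, possibly empty, such that
$$
\operatorname{im}B^{j_l}_s\subseteq\operatorname{im}\big[L^0_s\;\;L^{j_1}_s\;\cdots\;L^{j_{l-1}}_s\big],\qquad l=1,\dots,m.
$$
The chain is *masking* if the matrix $\big[L^0_s\;\;L^{j_1}_s\;\cdots\;L^{j_m}_s\big]$ has a nonzero kernel.

We call the plant *regular* if the following hold:

- every $A_t$ is invertible and every $B^k_t$ is nonzero;
- every $C^k_t$ has linearly independent rows;
- the covariance of $X_0$ and all the $R^k_t$ are positive definite.

**Theorem 2 (Second result).** *For a regular plant the following are equivalent.*

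*(a) Separated strategies are dense.*

*(b) $J^{\rm sep}=J^*$ for every cost.*

*(c) $J^{\rm sep}=J^*$ for every nonnegative quadratic cost.*

*(d) At no time $s\le T-n$ is there a masking chain with fewer than $K$ members.*

*The implication from (d) to (a) holds without regularity.*

Both theorems compare separated strategies with all strategies, including nonlinear ones. Neither needs the form of an optimal strategy, which is unknown in general.

Sections 2 and 3 prove the two theorems. Section 4 solves an example in which $J^{\rm sep}=J^*$ but no separated strategy is optimal. Section 5 returns to the counterexample of Varaiya and Walrand, and Section 6 concludes.

## 2 Proof of the first result

Theorem 1 is a special case of the last sentence of Theorem 2. We prove it separately because the construction is simpler and gives more: finitely many digits of one linear functional of the belief hold an approximation of the entire shared record.

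The proof has three stages.

1. We reduce the theorem to imitating a bounded Lipschitz strategy.
2. We split the Kalman estimate into shares, each known to one controller.
3. Each controller rounds its share so that the sum carries a message.

### Stage 1

Let $\bar g$ be a strategy whose laws are bounded Lipschitz functions of $I^k_t$. We say that $\bar g$ *can be followed* if there is a constant $C$ with the following property. For all $a>0$ and $0<\varepsilon<1$, some separated strategy has actions bounded by $C$ and satisfies
$$
|U^k_t-\bar g^k_t(I^k_t)|\le C\varepsilon\quad\text{for all }k,t \tag{2}
$$
whenever all its observations have norm at most $a$. In (2), $I^k_t$ denotes the observations generated under the separated strategy.

**Proposition 1.** *If every bounded Lipschitz strategy can be followed, then separated strategies are dense.*

*Proof.* See Appendix A. ∎

Fix $\bar g$, $a$ and $\varepsilon$. For each observation space choose a Borel quantizer $q$ with finitely many values such that $|q(y)-y|\le\varepsilon$ for $|y|\le a$.

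### Stage 2

Iterating (1) $n$ times gives
$$
\hat X_s=\Psi_s\hat X_{s-n}+\sum_{k=1}^K\big(\ell^k_s(\Lambda^k_s)+B^k_sU^k_s\big),
$$
where $\Psi_s$ is a matrix and the maps $\ell^k_s$ are linear.

Let $s\le T-n$. A real vector space is not a finite union of proper subspaces, so there is a row vector $\phi_s$ with $\phi_sB^k_s\ne0$ for every $k$. Choose $b^k_s$ with $\phi_sB^k_sb^k_s=1$.

Define the *share* of controller $k$ to be $\phi_s(\ell^k_s(\Lambda^k_s)+B^k_sU^k_s)$, and add $\phi_s\Psi_s\hat X_{s-n}$ to the share of controller 1. The shares sum to $\phi_s\hat X_s$. Each controller can compute its share from the arguments of a separated law and its current action. Adding $\theta b^k_s$ to that action increases the share by $\theta$.

### Stage 3

Choose an integer $M\ge2$ large enough that, for every $k$ and $s$, the possible lists $(q(Y^k_1),\dots,q(Y^k_s))$ can be numbered by $m^k_s\in\{0,\dots,M-1\}$. We construct the strategy so that, for $1\le s\le T-n$,
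$$
\phi_s\hat X_s\equiv\varepsilon\sum_{k=1}^Km^k_sM^{-k}\pmod\varepsilon. \tag{3}
$$

Suppose (3) holds at all earlier times. At time $s$, controller $k$ does the following.

1. If $s>n$, it reads $m^1_{s-n},\dots,m^K_{s-n}$ from $\phi_{s-n}\hat X_{s-n}$. Together with $\Lambda^k_s$, this gives the quantized version of $I^k_s$, and hence also $m^k_s$.
2. It evaluates $\bar g^k_s$ at the quantized data.
3. If $s\le T-n$, it adds $\theta b^k_s$, with $\theta\in[0,\varepsilon)$ chosen to make its share congruent to $\varepsilon m^k_sM^{-k}$ modulo $\varepsilon$.

Summing the shares gives (3) at time $s$. The strategy is separated and its actions are bounded. It satisfies (2) because $\bar g$ is Lipschitz. Proposition 1 completes the proof of Theorem 1. ∎

The right side of (3) lies on a grid of spacing $\varepsilon M^{-K}$, and the shares are rounded afresh at each step. If the controllers read (3) by rounding to this grid, the construction therefore tolerates sufficiently small errors in the values of $\hat X$ supplied to them.

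## 3 Proof of the second result

We have seen that (a) implies (b), and (b) trivially implies (c). We prove the two remaining implications.

### 3.1 Condition (d) implies density

Fix $\bar g$, $a$, $\varepsilon$ and $q$ as in Section 2. By Proposition 1, it suffices to follow $\bar g$. We first give each controller a memory, then let the controllers outside a chain write their data, and finally recover the data of the chain by linear algebra.

#### Stage 1

Put $D^k_t=(Y^k_{1:t},\hat X_{1:t-n})$. Let $\beta$ denote a Borel injection of the space of $D^k_t$ into $[0,1)$ that has a Borel left inverse. Interleaving digits gives such a map.

As the last step in choosing its action, controller $k$ replaces the first coordinate $x$ of that action by
$$
\zeta\big(\lfloor x/\zeta\rfloor+\beta(D^k_t)\big),
$$
where $\zeta>0$ is chosen below. This moves the action by at most $\zeta$.

Since $n\ge2$, the action $U^k_{t-1}$ belongs to $\Lambda^k_t$, and it now reveals $D^k_{t-1}$. By induction, a separated law can use all of $D^k_t$. It can also recompute the controller's own earlier actions. By (1), at time $s+n$ controller $k$ therefore knows
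$$
Z^k_s:=L^0_sY^0_s+\sum_{i\ne0,k}\big(L^i_sY^i_s+B^i_sU^i_s\big). \tag{4}
$$

#### Stage 2

Fix $s\le T-n$, and omit the subscript $s$ from the matrices. For each controller $k$, choose a chain $S_k$ that avoids $k$ and cannot be extended by any controller other than $k$. Let $\mathcal N_k$ be the span of $\operatorname{im}L^0$ and of the $\operatorname{im}L^j$ with $j\in S_k$. Let $O_k$ be the set of controllers outside $S_k\cup\{k\}$.

For $i\in O_k$, maximality gives $\operatorname{im}B^i\not\subseteq\mathcal N_k$. So there is a row vector $\phi_k$ that vanishes on $\mathcal N_k$ and satisfies $\phi_kB^i\neq0$ for all $i\in O_k$. Choose $b^i_k$ with $\phi_kB^ib^i_k=1$. The images of $B^j$ and $L^j$ lie in $\mathcal N_k$ for $j\in S_k$, so
$$
\phi_kZ^k_s=\sum_{i\in O_k}\phi_k\big(L^iY^i_s+B^iU^i_s\big). \tag{5}
$$

Number the values of $q(Y^i_s)$ by $m^i\in\{0,\dots,M-1\}$, and take scales $\varepsilon=\delta_1>\dots>\delta_K>\delta_{K+1}=\zeta$. At time $s$, controller $i$ does the following.

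1. It computes a nominal action $u$ by evaluating $\bar g^i_s$ at its own observations and at its estimates of the shared observations. These estimates are defined in Stage 3.
2. For $k=1,\dots,K$ in turn, if $i\in O_k$, it adds $\theta b^i_k$ to $u$. Here $\theta\in[0,\delta_k)$ is chosen so that
$$
\phi_k(L^iY^i_s+B^iu)\equiv\delta_km^iM^{-i}\pmod{\delta_k}.
$$
3. It stores $D^i_s$ as in Stage 1.

At times after $T-n$ the second step is skipped.

The adjustments made after the $k$th one change each term of (5) by at most $C_0\delta_{k+1}$, where $C_0$ depends only on the plant. Choose the scales so that $KC_0\delta_{k+1}<\frac12\delta_kM^{-K}$ for every $k$. Controller $k$ can then round (5) to the nearest multiple of $\delta_kM^{-K}$ and read $m^i$ for every $i\in O_k$.

#### Stage 3

We now define the estimate of $Y_s$ that controller $k$ forms at time $s+n$. It knows $Y^k_s$ exactly. For $i\in O_k$ it uses $q(Y^i_s)$, and it estimates $U^i_s$ by evaluating $\bar g^i_s$ at its estimates of the observations.

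Write $S_k=(j_1,\dots,j_m)$ and $j_0=0$. By the definition of a chain, there are matrices $H_{l'l}$ with
$$
B^{j_l}=\sum_{l'<l}L^{j_{l'}}H_{l'l}. \tag{6}
$$
Subtracting the estimated terms of $O_k$ from (4) gives an estimate of
$$
\sum_{l'=0}^mL^{j_{l'}}\tilde Y^{j_{l'}}_s,\qquad\text{where}\quad
\tilde Y^{j_{l'}}_s:=Y^{j_{l'}}_s+\sum_{l>l'}H_{l'l}U^{j_l}_s. \tag{7}
$$

The chain avoids $k$, so $m<K$, and by (d) it is not masking. A fixed left inverse of $[L^{j_0}\cdots L^{j_m}]$ therefore gives estimates of all the $\tilde Y^{j_l}_s$.

The system (7) is triangular. Its last equation gives $Y^{j_m}_s$, from which $\bar g^{j_m}_s$ gives an estimate of $U^{j_m}_s$. The preceding equation then gives $Y^{j_{m-1}}_s$, and so on down to $Y^0_s$.

Suppose all observations have norm at most $a$. Let $e_s$ be the largest error made by any controller in estimating $Y_{1:s}$, with $e_s=0$ for $s\le0$. The construction gives
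$$
|U^i_t-\bar g^i_t(I^i_t)|\le C_1(e_{t-n}+\varepsilon).
$$
The estimates at time $s$ use finitely many fixed Lipschitz maps, so $e_s\le C_2(e_{s-1}+\varepsilon)$. The constants depend on the plant and on $\bar g$, but not on $a$ or $\varepsilon$. This proves (2).

The actions are always bounded, because $\bar g$ is bounded and the adjustments are $O(\varepsilon)$. Hence $\bar g$ can be followed. ∎

### 3.2 A masking chain produces a gap

Let the plant be regular. Let $(j_1,\dots,j_m)$ be a masking chain at a time $s\le T-n$, with $m<K$. Put $S=\{0,j_1,\dots,j_m\}$ and $t=s+n$, and choose a controller $k\notin S$.

We construct a cost under which a member of the chain must act on a masked observation, and controller $k$ must later account for that action.

#### Stage 1

For a regular plant,
$$
L^i_s=A_s\Sigma^+_s(C^i_s)^\top(R^i_s)^{-1}, \tag{8}
$$
where $\Sigma^+_s$ is the positive definite covariance of $X_{s-1}$ given $(Y_{1:s},U_{1:s})$. Each $L^i_s$ is therefore injective.

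Choose a nonzero $w=(w^i)_{i\in S}$ with $\sum_{i\in S}L^i_sw^i=0$. Since $L^0_s$ is injective, $w^j\ne0$ for some controller $j$ in the chain. Choose $b$ with $B^j_{s+1}b\neq0$, and a unit vector $e$ in the space of $U^k_t$.

Given $f,h\in\mathbb R^d$, define a *reference strategy*, whose variables we mark with bars. All its actions are zero except
$$
\bar U^j_{s+1}=b\,\mathbb E[f^\top\bar X_s\mid\bar I^j_{s+1}],\qquad
\bar U^k_t=e\,\mathbb E[h^\top\bar X_{t-1}\mid\bar I^k_t].
$$
All reference variables are linear functions of the vector $\omega$ of primitive variables. Define the linear map
$$
G(y)=\Big(y_{1:s-1},\ (y^i_s)_{i\notin S},\ \sum_{i\in S}L^i_sy^i_s,\ y^k_{s+1:t}\Big).
$$

**Proposition 2.** *The vectors $f$ and $h$ can be chosen so that*
$$
v_3':=\operatorname{Var}\big(h^\top\bar X_{t-1}\mid G(\bar Y)\big)>\operatorname{Var}\big(h^\top\bar X_{t-1}\mid\bar I^k_t\big)=:v_3 .
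$$

*Proof.* See Appendix B. ∎

Fix such $f$ and $h$. For any strategy, let
$$
J_2=\mathbb E|U^j_{s+1}-bf^\top X_s|^2,\qquad J_3=\mathbb E|U^k_t-e\,h^\top X_{t-1}|^2 .
$$
Let $J_1$ be the sum of $\mathbb E|U^i_r|^2$ over all the other actions. The reference strategy has $J_1=0$ and $J_3=v_3$. Call its value of $J_2$ $v_2$.

For positive weights $\Gamma$ and $\Gamma'$, consider the objective
$$
\Gamma'J_1+\Gamma J_2+J_3. \tag{9}
$$
In $J_2$ and $J_3$ we may replace $X_{r-1}$ by $A_r^{-1}(X_r-\sum_iB^i_rU^i_r)$. This changes (9) only by a constant, because $V_r$ is centered and independent of $(X_{r-1},U_r)$. So (9) is, up to a constant, a nonnegative quadratic cost of the form allowed in the model.

#### Stage 2

Section 3.1 shows that actions which are small in $L^2$ can carry a great deal of information. We need a condition under which they cannot.

Fix an order on the noise vectors $W^i_r$. A *predictable shift* of $\omega$ leaves $X_0$ and $V_{1:T}$ unchanged. To each $W^i_r$ it adds a Borel function of $X_0$, $V_{1:T}$ and the noise vectors that precede $W^i_r$.

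**Proposition 3.** *Let $\tilde\omega_\nu$ be predictable shifts with $\tilde\omega_\nu\to\omega$ in $L^2$. Let $\xi$ and $Q$ be linear functions of $\omega$, and put $\bar\xi=\mathbb E[\xi\mid Q]$ and $v=\mathbb E|\xi-\bar\xi|^2$. Suppose $\xi_\nu\to\xi$ in $L^2$, and let $U_\nu$ be a square integrable Borel function of $Q(\tilde\omega_\nu)$. Then*
$$
\liminf_\nu\mathbb E|U_\nu-\xi_\nu|^2\ge v .
$$
*If $\mathbb E|U_\nu-\xi_\nu|^2\to v$, then $U_\nu\to\bar\xi$ in $L^2$.*

*Proof.* See Appendix C. ∎

Consider any sequence of strategies with $J_1\to0$. For $r\le s+1$, shift $W^i_r$ by $C^i_r(X_{r-1}-\bar X_{r-1})$. These shifts are predictable in time order, and they tend to zero in $L^2$.

Up to time $s$, the reference state depends only on $X_0$ and $V$. The reference system driven by the shifted noise therefore produces the actual observations $Y_{1:s+1}$. Hence $U^j_{s+1}$ is a function of $\bar I^j_{s+1}(\tilde\omega)$. Proposition 3 gives
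$$
\liminf J_2\ge v_2,\qquad\text{and}\qquad J_2\to v_2\ \Longrightarrow\ U^j_{s+1}\to\bar U^j_{s+1}\ \text{in }L^2. \tag{10}
$$

#### Stage 3

Now take a sequence of *separated* strategies with $J_1\to0$ and $J_2\to v_2$. We claim that
$$
\liminf J_3\ge v_3'. \tag{11}
$$
By (10), all actions before time $t$ converge in $L^2$ to the reference actions. So do the states up to time $t-1$.

Use (6) for the present chain. Define $\tilde Y^i_s$ by (7) for $i\in S$, and put $\tilde Y^i_r=Y^i_r$ in all other cases.

We first check that $U^k_t$ is a function of $G(\tilde Y)$.

- The data $G(\tilde Y)$ contain $Y_{1:s-1}$, which determines $\hat X_{s-1}$.
- For $i\notin S$ they contain $Y^i_s$, and so they determine $U^i_s$.
- By (6) and (7), their third component is the total contribution of $S$ to (1) at time $s$.
- They contain $Y^k_{1:t}$, which together with $Y_{1:s-1}$ determines all actions of controller $k$ before time $t$.

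Thus they determine $\hat X_s=\hat X_{t-n}$ and $\Lambda^k_t$, the two arguments of the separated law.

Next define $\tilde\omega$ recursively, for $r\le t$, by
$$
\tilde W^i_r=\tilde Y^i_r-C^i_r\bar X_{r-1}(\tilde\omega),
$$
leaving the other primitive variables unchanged. Driven by $\tilde\omega$, the reference system produces the observations $\tilde Y_{1:t}$. The shift is
$$
\tilde W^i_r-W^i_r=(\tilde Y^i_r-Y^i_r)+C^i_r\big(X_{r-1}-\bar X_{r-1}(\tilde\omega)\big). \tag{12}
$$

Order the noise vectors by time, and at time $s$ put those of $S$ in the order $j_m,\dots,j_1,0$. The second term of (12) involves observation noise only from times before $r$. The first term is nonzero only for $r=s$ and $i=j_{l'}$. It then involves the actions $U^{j_l}_s$ with $l>l'$, and the only observation noise of time $s$ on which $U^{j_l}_s$ depends is $W^{j_l}_s$. The shift is therefore predictable. This is where the chain structure is used.

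Finally, $U_s\to0$, $X_{r-1}\to\bar X_{r-1}(\omega)$, and $\bar X_{r-1}$ is linear in $\omega$. Induction on $r$ shows that (12) tends to zero in $L^2$. Proposition 3, applied with $Q=G(\bar Y)$ and $\xi=e\,h^\top\bar X_{t-1}$, gives (11).

#### Stage 4

Suppose that (c) holds. Then for every integer $\Gamma\ge1$ and every $\Gamma'>0$, some separated strategy satisfies
$$
\Gamma'J_1+\Gamma J_2+J_3\le\Gamma v_2+v_3+1/\Gamma .
$$
For fixed $\Gamma$, these strategies have $J_1\to0$ as $\Gamma'\to\infty$. By (10), one of them has $J_1\le1/\Gamma$ and $J_2\ge v_2-\Gamma^{-2}$. That strategy also satisfies
$$
J_2\le v_2+(v_3+1)/\Gamma,\qquad J_3\le v_3+2/\Gamma .
$$
Letting $\Gamma\to\infty$ gives separated strategies with $J_1\to0$, $J_2\to v_2$ and $\limsup J_3\le v_3$. This contradicts (11) and Proposition 2. Hence (c) implies (d), and Theorem 2 is proved. ∎

### 3.3 The effect of a passive post

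For typical input matrices, condition (d) reduces to counting dimensions.

**Corollary 1.** *Consider a regular plant with $K\ge2$, and let $p_s$ be the dimension of $Y^0_s$.*

1. *If $p_s<d$ for all $s\le T-n$, then for Lebesgue-almost every choice of the input matrices, $J^{\rm sep}=J^*$ for every cost.*
2. *If at some time $s\le T-n$ we have $p_s=d$ and some controller has an observation, then $J^{\rm sep}>J^*$ for some nonnegative quadratic cost.*

*Proof.* The gains do not depend on the input matrices. In the first case, almost every $B^k_s$ has a column outside $\operatorname{im}L^0_s$. Only the empty chain then exists, and it is not masking by (8).

In the second case, $L^0_s$ is invertible. Any controller with an observation at time $s$ then forms a masking chain of length one. ∎

Thus adding a noisy measurement of the full state, made by a post with no actuator, can destroy near-optimal separation.

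Longer chains also matter. Take a regular plant with $d=2$, $T=n+1$ and unit observation noise. At time 1 let
$$
C^0=(1,0),\quad C^1=(0,1),\quad C^2=(1,1),\qquad B^1=(1,0)^\top,\quad B^2=(0,1)^\top .
$$
Take $A_1=(\Sigma^+_1)^{-1}$, so that $L^i_1=(C^i_1)^\top$ by (8). The only masking chain is $(1,2)$. With these two controllers, (d) holds. If a third controller is added, even one with no observations of its own, (d) fails.

## 4 A special case with an explicit optimum

Theorems 1 and 2 concern infima. The following example shows that this is unavoidable, and measures the precision that separation requires.

Take $K=3$, $n=2$, $T=3$, and the scalar plant
$$
X_t=X_{t-1}+U^1_t+U^2_t+U^3_t .
$$
The only observations are $Y^k=X_0+W^k$ for $k=1,2$, made at time 1. The variables $X_0,W^1,W^2$ are independent standard normal. The cost is
$$
X_3^2+\sum_{k,t}\rho^k_t(U^k_t)^2,
$$
where $\rho^1_2=\rho^2_1=2$ and all other weights equal 1. This plant is regular and satisfies the hypothesis of Theorem 1.

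Let $J^{\rm sep}_\eta$ be the infimum over separated strategies whose laws see $\hat X_1$ only after it has been rounded to the nearest multiple of $\eta$.

**Proposition 4.** *In this example $J^{\rm sep}=J^*$, but no separated strategy is optimal. Moreover, there are constants $c,C>0$ such that, for all sufficiently small $\eta$,*
$$
c\,\eta\le J^{\rm sep}_\eta-J^*\le C\,\eta .
$$

*Proof.* The equality follows from Theorem 1. Consider the strategy with $U^3_1=U^3_2=0$ and
$$
U^1_1=-\tfrac2{25}Y^1,\quad U^1_2=-\tfrac1{25}Y^1,\quad U^2_1=-\tfrac1{25}Y^2,\quad U^2_2=-\tfrac2{25}Y^2,\quad U^k_3=-\tfrac4{75}(Y^1+Y^2).
$$
Under it, $\mathbb E[X_3\mid Y^1,Y^2]=\frac4{75}(Y^1+Y^2)$ and $\mathbb E[X_3\mid Y^k]=\frac2{25}Y^k$. Hence $\rho^k_tU^k_t=-\mathbb E[X_3\mid I^k_t]$ for all $k$ and $t$.

No observation depends on an action. So if another strategy $g$ changes the actions by $D^k_t$, the cross terms vanish and
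$$
J(g)-J^*=\sum_{k,t}\rho^k_t\,\mathbb E(D^k_t)^2+\mathbb E\Big(\sum_{k,t}D^k_t\Big)^2. \tag{13}
$$
The displayed strategy is therefore the unique optimum. Under it,
$$
\hat X_1=\xi_1:=\tfrac1{75}(19Y^1+22Y^2),\qquad U^3_3=\xi_2:=-\tfrac4{75}(Y^1+Y^2).
$$
The private data of controller 3 are constant, and $\xi_2$ is not a function of $\xi_1$. So no separated strategy is optimal.

*Lower bound.* Let a strategy that uses the rounded estimate $N$ have excess cost $\ell\le1$. By (13), the pair $(N,U^3_3)$ approximates $(\xi_1,\xi_2)$ with mean square error at most $C'(\ell+\eta^2)$. This pair is a function of $N$.

The vector $(\xi_1,\xi_2)$ is nondegenerate Gaussian in $\mathbb R^2$. The Gaussian maximum-entropy bound, applied to the approximation error, gives
$$
H(N)\ge I\big((\xi_1,\xi_2);N\big)\ge\log\frac1{\ell+\eta^2}-C'' .
$$
On the other hand, $N$ takes values in $\eta\mathbb Z$ and has bounded second moment, so $H(N)\le\log(1/\eta)+C'''$. Hence $\ell+\eta^2$ is at least a constant multiple of $\eta$.

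*Upper bound.* Put $M=\lceil\eta^{-1/2}\rceil$ and $\delta=\eta M$. A Gaussian variable has an $M$-level quantizer with mean square error $O(M^{-2})$ [9, Chapter 6]. Let $m\in\{0,\dots,M-1\}$ be the resulting index of $Y^1$.

At time 1, controllers 1 and 2 change their optimal actions by less than $\delta$, so that
$$
\tfrac13Y^1+U^1_1\in\eta m+\delta\mathbb Z,\qquad \tfrac13Y^2+U^2_1\in\delta\mathbb Z .
$$
Then $\hat X_1$ lies in $\eta\mathbb Z$ and is unaffected by rounding. It reveals $m$, and it is within $2\delta$ of $\xi_1$. At time 3, every controller can therefore estimate $\xi_2$ with mean square error $O(\delta^2+M^{-2})=O(\eta)$. All remaining actions are the optimal ones, and (13) gives the bound. ∎

Supplying the statistic $\xi_2$ itself, rounded to the same grid, would cost only $O(\eta^2)$. In this example, separation asymptotically doubles the number of digits needed for a given loss.

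## 5 The counterexample of Varaiya and Walrand

The example of [2], restated in [10, Section V], has two controllers, horizon 3 and delay 2. The controllers initially observe the two coordinates of a Gaussian vector, and the state at time 1 retains only their sum. Controller 2 acts at time 2 and controller 1 acts at time 3. The other actions are fixed at zero. Controller 1 needs to know what controller 2 did, and the sum does not tell it.

That example is consistent with Theorem 1 because no controller can act at time 1. Suppose that the missing actions are supplied as real variables, and that each action at time 1 has a nonzero effect on the state. Theorem 1 then gives $J^{\rm sep}=J^*$, however weak these effects are and however large a quadratic penalty is placed on the new actions. By contrast, the gaps in Corollary 1 occur although every controller can move the state at every time.

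Our results also agree with the explanation in [3]. The controllers still need to know how the recent actions of the others depend on data that have since been shared. Our separated strategies supply that knowledge through the digits of the belief. The belief is a fixed function of the shared data, but the information that it carries depends on the strategy.

## 6 Conclusion

For finite-horizon linear Gaussian systems with unconstrained real actions, Witsenhausen's assertion holds up to an arbitrarily small loss whenever every observation post belongs to a controller that can move the state. For regular plants with a passive post, masking chains with fewer than $K$ members are the only obstruction, and each such chain produces a positive gap for some quadratic cost.

The strategies that close the gap use fine digits of their arguments. Section 4 quantifies this in one example, and we do not claim that these strategies are practical. We have not treated infinite horizons, constrained actions or nonlinear plants. The constructions rely on the additive form of (1), so nonlinear filters would need a different argument.

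## Appendix A. Proof of Proposition 1

We first approximate an arbitrary strategy by a bounded Lipschitz one, working backward in time. Results of this type are familiar in the approximation of team problems [11].

Suppose the laws at times after $t$ have already been made bounded and Lipschitz. Bounded Lipschitz functions are dense in $L^2$ of any Borel probability measure on a Euclidean space. We can therefore replace each law at time $t$ by such a function of $I^k_t$, with an arbitrarily small $L^2$ change in $U^k_t$. The variables $I^k_t$ are unaffected by this replacement.

For fixed primitive variables, all later states and actions are Lipschitz functions of $U_t$. The Lipschitz constant depends only on the plant and on the laws already chosen. So the whole trajectory changes arbitrarily little in $L^2$. After $T$ such steps we obtain a bounded Lipschitz strategy $\bar g$ whose trajectory is as close as desired to the original one.

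Now follow $\bar g$ with parameters $a$ and $\varepsilon$. The actions are bounded independently of these parameters. Hence the probability that some observation exceeds $a$ in norm tends to zero as $a\to\infty$, uniformly in $\varepsilon$.

Outside that event, (2) and induction on $t$ show that the trajectory differs from that of $\bar g$ by $O(\varepsilon)$. On that event the difference is bounded by a constant, because both strategies have bounded actions and the plant is linear. Letting $a\to\infty$ and $\varepsilon\to0$ gives convergence in $L^2$. ∎

## Appendix B. Proof of Proposition 2

Consider a Kalman measurement update with prior covariance $\Sigma$, observation matrix $C$ and noise covariance $R$. If the prior mean is translated and the observation is held fixed, the translation is multiplied by $(I+\Sigma C^\top R^{-1}C)^{-1}$. A time update multiplies it by some $A_r$. For a regular plant all these matrices are invertible.

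Compute $\mathbb E[\bar X_s\mid\bar I^j_{s+1}]$ by the Kalman filter that uses only the observations in $\bar I^j_{s+1}$. Since $n\ge2$, the only observation of time $s$ among them is $\bar Y^j_s$. Its coefficient is an invertible matrix times $(C^j_s)^\top(R^j_s)^{-1}$, and so it is injective. We can therefore choose $f$ so that adding $w^j$ to $\bar Y^j_s$ changes $\bar U^j_{s+1}$ by $\kappa b$, with $\kappa\ne0$.

Now add $w$ to the observations $(\bar Y^i_s)_{i\in S}$, keeping the rest of $\bar I^k_t$ fixed. Because $\sum_{i\in S}L^i_sw^i=0$, the conditional law of $\bar X_s$ given $\bar Y_{1:s}$ is unchanged. The conditional law of $(\bar X_{s+1},\bar Y^k_{s+1})$ given $\bar Y_{1:s}$ thus changes only by a translation of $\bar X_{s+1}$ by $\kappa B^j_{s+1}b\ne0$.

The reference strategy has no further nonzero action before time $t$. Filtering with $\bar Y^k_{s+2:t}$ multiplies the translation by invertible matrices. Hence $\mathbb E[\bar X_{t-1}\mid\bar I^k_t]$ changes by a nonzero vector, which we take as $h$.

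The vector $\bar I^k_t$ has a nonsingular Gaussian law, and $G(\bar Y)$ is a linear function of it. Adding $w$ leaves $G(\bar Y)$ unchanged but changes $\mathbb E[h^\top\bar X_{t-1}\mid\bar I^k_t]$. That conditional mean therefore differs from the linear function $\mathbb E[h^\top\bar X_{t-1}\mid G(\bar Y)]$ with positive probability. By orthogonality, $v_3'>v_3$. ∎

## Appendix C. Proof of Proposition 3

The first step is the usual Gaussian change of measure, as in Witsenhausen's static reduction [12]. Let $\psi^i_r$ be the shift added to $W^i_r$.

A predictable shift can be inverted one block at a time. Given $X_0$, $V$ and the preceding shifted blocks, the next shifted block therefore has law $N(\psi^i_r,R^i_r)$. By the chain rule, the relative entropy of the law of $\tilde\omega_\nu$ with respect to that of $\omega$ is
$$
\tfrac12\sum_{i,r}\mathbb E\big[(\psi^i_r)^\top(R^i_r)^{-1}\psi^i_r\big],
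$$
which tends to zero. By Pinsker's inequality, the total variation distance $\tau_\nu$ between the two laws also tends to zero.

Write $\xi=PQ+N$, where $P$ is a matrix and $N$ is a centered Gaussian vector independent of $Q$. We show that
$$
\mathbb E[N(\tilde\omega_\nu)\mid Q(\tilde\omega_\nu)]\to0\quad\text{in }L^2. \tag{14}
$$
It suffices to treat scalar $N$. Let $N_c$ be $N$ clipped to $[-c,c]$. Under the law of $\omega$, the variable $N_c$ is centered and independent of $Q$. Hence, for every Borel function $\chi$ with $|\chi|\le1$,
$$
\big|\mathbb E[N_c(\tilde\omega_\nu)\,\chi(Q(\tilde\omega_\nu))]\big|\le2c\,\tau_\nu .
$$
So $\mathbb E[N_c(\tilde\omega_\nu)\mid Q(\tilde\omega_\nu)]$ tends to zero in $L^1$. It is bounded by $c$, so it also tends to zero in $L^2$.

The clipping error is a 1-Lipschitz function of $N$. Therefore
$$
\limsup_\nu\|(N-N_c)(\tilde\omega_\nu)\|_{L^2}\le\|(N-N_c)(\omega)\|_{L^2}.
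$$
Letting $c\to\infty$ proves (14).

Put $m_\nu=\mathbb E[\xi_\nu\mid Q(\tilde\omega_\nu)]$. We have $\xi_\nu-\xi(\tilde\omega_\nu)\to0$ and $Q(\tilde\omega_\nu)\to Q(\omega)$ in $L^2$. Together with (14), this gives $m_\nu\to PQ(\omega)=\bar\xi$ in $L^2$. Finally,
$$
\mathbb E|U_\nu-\xi_\nu|^2=\mathbb E|U_\nu-m_\nu|^2+\mathbb E|m_\nu-\xi_\nu|^2,
$$
and the last term tends to $v$. Both claims follow. ∎
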